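# The expansion threshold for the Lasso and the Dantzig selector

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much expansion a design needs for sparse regression to be tractable. On every $(s,\varepsilon)$-unbalanced expander with $\varepsilon<1/3$, the lasso and the Dantzig selector satisfy oracle inequalities up to sparsity $(\rho(\varepsilon)-o(1))s$, for an explicit function $\rho$. For $\varepsilon\le1/4$ this function is exact over signed adjacency matrices, and it is the exact radius of linear programming decoding of expander codes. For $1/3<\varepsilon<1/2$, exhaustive search still attains the usual rate, but no polynomial time estimator does, under the Exponential Time Hypothesis.

## 1. Introduction

Consider the model $y=X\beta^\star+\xi$, where $X\in\mathbb R^{n\times p}$ and $\xi\sim\mathcal N(0,\sigma^2I_n)$. The lasso and the Dantzig selector are
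$$\beta^\ell\in\arg\min_\beta\{\|y-X\beta\|_2^2+\lambda\|\beta\|_1\},\qquad \beta^{\rm d}\in\arg\min_\beta\{\|\beta\|_1:\|X^\top(y-X\beta)\|_\infty\le\lambda\}.$$
An *expander design* is a matrix $X=\Phi/\sqrt d$, where $\Phi$ is the adjacency matrix of an $(s,\varepsilon)$-unbalanced expander of left degree $d$ (Definition 1). We allow arbitrary signs on the nonzero entries.

De Castro [1] proved oracle inequalities on unsigned expander designs for $\varepsilon\le1/12$ and sparsity $s/2$, following the noiseless analysis of Berinde et al. [2]. This leaves open which expansion constants and sparsities are admissible, and whether another efficient estimator could work with less expansion.

Put $H(u,v)=u+v-1+(1-u)e^{-v}$. For $u\in[0,1]$, let $v(u)\ge0$ be the unique solution of $H(u,v)=u^2/2$. Define
$$K(\theta)=\max_{0\le u\le1}\Big\{\theta\,(u+v(u))-\frac{u^2}2\Big\},\qquad \rho(\varepsilon)=\max_{\varepsilon\le\theta\le1-2\varepsilon}\frac{\theta-\varepsilon}{K(\theta)}.$$

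**Theorem 1.1.** *Let $0<\varepsilon<1/3$ and $0<\rho<\rho(\varepsilon)$. There are $A,C,s_0$, depending only on $\varepsilon$ and $\rho$, with the following property. Let $X$ be an $(s,\varepsilon)$-expander design with $s_0\le s\le p$, and let $\lambda=A\sigma\sqrt{\log p}$. With probability at least $1-1/p$, both estimators $\hat\beta\in\{\beta^\ell,\beta^{\rm d}\}$ satisfy*
$$\|\hat\beta-\beta^\star\|_1\le C\big(\lambda|S|+\|\beta^\star_{S^c}\|_1\big),\qquad \|X(\hat\beta-\beta^\star)\|_2\le C\Big(\lambda\sqrt{|S|}+\frac{\|\beta^\star_{S^c}\|_1}{\sqrt{|S|}}\Big)\tag{1}$$
*for all $S$ with $1\le|S|\le\rho s$.*

**Theorem 1.2.** *Let $0<\varepsilon\le1/4$. Then $\rho(\varepsilon)=1/(u+v)$, where $u\in(0,1)$ and $v>0$ solve*
$$H(u,v)=u^2/2=\varepsilon(u+v).\tag{2}$$
*For every $\rho>\rho(\varepsilon)$ and all large $s$, there is a signed $(s,\varepsilon)$-expander design, with bounded degrees and $p=O(s)$, whose kernel contains a vector $\gamma$ with $\|\gamma_S\|_1>\|\gamma_{S^c}\|_1$ for some $|S|\le\rho s$. On this design neither estimator satisfies (1), whatever the tuning.*

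For every $\varepsilon<1/2$ and $k\le s/2$, least squares over $k$-sparse vectors estimates a $k$-sparse target with $\ell_1$-error $O_\varepsilon(\sigma k\sqrt{\log p})$. This follows from its prediction bound [3] and the $\mathrm{RIP}_1$ property [2]. Above $1/3$, no efficient method matches it.

**Theorem 1.3.** *Assume the randomized Exponential Time Hypothesis, and let $1/3<\varepsilon<1/2$. No randomized polynomial time algorithm, given the $0/1$ adjacency matrix $\Phi$ of an $(s,\varepsilon)$-expander and the vector $\Phi\beta^\star$, recovers with probability $2/3$ every $\beta^\star\in\{0,\pm1\}^p$ with at most $s^{4/5}$ nonzero entries.*

An algorithm can add small noise itself and round an estimate. So Theorem 1.3 also excludes polynomial time estimators satisfying (1) for any fixed $\rho>0$. The computational threshold is therefore $\varepsilon=1/3$, and the lasso reaches it.

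The closest earlier results concern the binary code with parity check matrix $\Phi$. Feldman et al. [4] and Viderman [5] showed that linear programming (LP) decoding corrects about $\frac{1-3\varepsilon}{1-2\varepsilon}s$ errors. Dimakis, Smarandache and Vontobel [6] transferred such guarantees to basis pursuit, so the sufficiency of $\varepsilon<1/3$ was known without noise. Chen, Cheng, Li and Ouyang [7] showed that half the guaranteed minimum distance is about $s/(4\varepsilon)$. They decode about $\frac{\sqrt2-1}{2\varepsilon}s$ errors for $\varepsilon<1/8$, and $\frac3{16\varepsilon}s$ errors for $\varepsilon<1/4$. These are the best polynomial time radii known to us.

**Corollary 1.4.** *For $\varepsilon<1/3$, LP decoding corrects $(\rho(\varepsilon)-o(1))s$ errors on every $(s,\varepsilon)$-expander code. For $\varepsilon\le1/4$, the constant $\rho(\varepsilon)$ cannot be increased.*

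The bound $K(\theta)\le9\theta^2/8$, proved below, shows that this improves the earlier radii for every $\varepsilon<1/3$. Expanding (2) gives $\rho(\varepsilon)=1/(4\varepsilon)-O(1)$ as $\varepsilon\to0$.

| $\varepsilon$ | $1/12$ | $1/6$ | $3/10$ |
|---|---|---|---|
| earlier radius, divided by $s$ | 2.49 | 1.13 | 0.25 |
| $\rho(\varepsilon)$ | 2.93 | 1.42 | 0.59 |
| limit $1/(4\varepsilon)$ for any decoder | 3 | 1.5 | 0.83 |

Section 2 fixes notation. Sections 3, 4 and 5 prove the three theorems in turn.

## 2. Unbalanced expander graphs

We identify left vertices with columns and right vertices with rows.

**Definition 1.** A simple bipartite graph of left degree $d$ is an *$(s,\varepsilon)$-unbalanced expander* if $|N(T)|\ge(1-\varepsilon)d|T|$ for every set $T$ of at most $s$ columns.

**Lemma 2.1.** *If $x\in\mathbb R_+^p$ has at most $s$ nonzero entries, then $\sum_b\max_{i\sim b}x_i\ge(1-\varepsilon)d\sum_ix_i$, where $b$ ranges over the rows.*

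*Proof.* The left side equals $\int_0^\infty|N(\{i:x_i>t\})|\,dt$. ∎

For $x\in\mathbb R_+^p$, write $x(S)=\sum_{i\in S}x_i$ and
$$\nu_b(x)=\Big(2\max_{i\sim b}x_i-\sum_{i\sim b}x_i\Big)_+.$$
A list of nonnegative numbers is *balanced* if its largest entry is at most the sum of the others. Thus $\nu(x)=0$ when every row is balanced.

For any signs in $\Phi$, we have $\nu_b(|\gamma|)\le|(\Phi\gamma)_b|$. Also, LP decoding corrects the error set $S$ exactly when $x(S)<x(S^c)$ for all nonzero $x\ge0$ with $\nu(x)=0$; see [6].

## 3. Main results and proofs

### 3.1. A null space inequality

**Theorem 3.1.** *Let $0<\varepsilon<1/3$ and $0<\rho<\rho(\varepsilon)$. There are $c,\Delta,s_0>0$ such that, on every $(s,\varepsilon)$-expander with $s_0\le s\le p$,*
$$(1+c)\,x(S)\le x(S^c)+\Delta\sqrt{s/d}\,\|\nu(x)\|_2\qquad\text{for all }x\in\mathbb R_+^p,\ |S|\le\rho s.$$

This contains the first half of Corollary 1.4. We apply expansion to a random set of columns. Averaging over uniform subsets is the idea behind the distance bound in [7]. Here each column is sampled with a probability that is a nonlinear function of $x_i$.

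### 3.2. Proof of Theorem 3.1

By continuity, choose $\varepsilon'$ and $\theta$ so that, with $K=K(\theta)$,
$$\varepsilon<\varepsilon'<\theta\le\tau:=1-2\varepsilon',\qquad \rho K\le\theta-\varepsilon'.\tag{3}$$
In particular $\tau\ge\max(\theta,1-2\theta)$. Put $g(t)=t-t^2/2$ and $\zeta(t)=\theta t-t^2/2$. For $\pi_1,\dots,\pi_r\in[0,1]$, let
$$F=\sum_jg(\pi_j)-1+\prod_j(1-\pi_j).$$

**Lemma 3.2.** *If $F\le0$, then $\sum_j\zeta(\pi_j)\le K$, with strict inequality if $F<0$. Moreover,*
$$\max\Big\{\theta^2,\frac{3\theta-1}2\Big\}\le K\le\min\Big\{\frac{9\theta^2}8,\frac{\theta^2(3-\theta)}2\Big\}.\tag{4}$$

*Proof.* Since $v(1)=1/2$, we have $K\ge(3\theta-1)/2$. Let $P=\sum\pi_j$ and $a=(\sum\pi_j^2)^{1/2}$, so that $\sum\zeta(\pi_j)=\theta P-a^2/2$.

Suppose $a<1$. Expanding the logarithm and using $\sum\pi_j^m\le a^m$ for $m\ge2$ gives $\prod(1-\pi_j)\ge(1-a)e^{a-P}$. Hence $F\ge H(a,P-a)-a^2/2$. So $F\le0$ forces $P\le a+v(a)$, which gives the claim.

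If $a\ge1$, then $F\le0$ forces $P\le1+a^2/2$, so $\theta P-a^2/2\le(3\theta-1)/2$. Both arguments preserve strict inequality.

The list $(\theta,\theta)$ has $F=0$, so $K\ge\theta^2$. Next, $e^{-v}\ge1-v$ gives $H(u,u/2)\ge u^2/2$, that is,
$$v(u)\le u/2.\tag{5}$$
Thus $K\le\max_{[0,1]}(3\theta u/2-u^2/2)$. This maximum is $9\theta^2/8$ for $\theta\le2/3$, and $(3\theta-1)/2$ otherwise. The identity $\theta^2(3-\theta)-(3\theta-1)=(1-\theta)^3$ completes the proof. ∎

Let $x_*=K-\theta+1/2$. Define a continuous nondecreasing map $\pi:\mathbb R_+\to[0,1]$ by
$$\pi(x)=\begin{cases}\theta-\sqrt{\theta^2-2x},&0\le x\le\theta^2/2,\\ \theta,&\theta^2/2\le x\le K-\theta^2/2,\\ \theta+\sqrt{2x-2K+\theta^2},&K-\theta^2/2\le x\le x_*,\\ 1,&x\ge x_*.\end{cases}$$
On the first piece $x=\zeta(\pi(x))$, and on the third $x=K-\zeta(\pi(x))$. On all pieces,
$$\zeta(\pi(x))\le\min\{x,\ K-x+(x-x_*)_+\}.\tag{6}$$

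**Lemma 3.3.** *If $x_1\ge\dots\ge x_r$ is balanced and $\pi_j=\pi(x_j)$, then $F\ge0$.*

*Proof.* Truncation at $x_*$ preserves balance and the $\pi_j$, so assume $0<x_1\le x_*$. Let $m=1-(1-\pi_1)(1-\pi_2)\ge\pi_1$. The first two entries alone give $F=-(\pi_1-\pi_2)^2/2$. Appending the others one at a time gives
$$F\ge-\tfrac12(\pi_1-\pi_2)^2+\sum_{j\ge3}\pi_j(m-\pi_j/2).\tag{7}$$

*Case $\pi_2<\theta<\pi_1$.* Balance reads $\sum_{j\ge2}\zeta(\pi_j)\ge K-\zeta(\pi_1)$. Lemma 3.2 then excludes $F<0$.

*Case $\pi_2<\theta$ and $\pi_1\le\theta$.* Balance gives $\sum_{j\ge3}\zeta(\pi_j)\ge\zeta(\pi_1)-\zeta(\pi_2)$. The ratio $(\pi_1-t/2)/(\theta-t/2)$ is nonincreasing in $t$. So the sum in (7) is at least
$$(\pi_1-\pi_2)\Big(\pi_1-\frac{\pi_2}2\Big)\frac{\theta-(\pi_1+\pi_2)/2}{\theta-\pi_2/2}.$$
This expression is nondecreasing in $\theta$, and equals $(\pi_1-\pi_2)^2/2$ at $\theta=\pi_1$.

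*Case $\pi_2\ge\theta$.* Now $m\ge\theta(2-\theta)$. We claim that $\pi_j(m-\pi_j/2)\ge x_j$ for $j\ge3$. This is clear if $\pi_j<\theta$. Otherwise $\theta\le\pi_j\le m$ and $x_j\le K-\zeta(\pi_j)$, so by (4) the difference is at least
$$\pi_j(m+\theta-\pi_j)-K\ge\theta m-K\ge0.$$
The sum in (7) is therefore at least $x_1-x_2$. If $\pi_1=\pi_2$ we are done. Otherwise
$$2(x_1-x_2)\ge(\pi_1-\theta)^2-(\pi_2-\theta)^2\ge(\pi_1-\pi_2)^2.\qquad∎$$

Since $\pi$ saturates, large coordinates need a correction. We record four facts, of which the first three concern $x\le x_*$:

- **(a)** $x\le2x_*\,g(\pi(x))$.
- **(b)** $x\le\tau\pi(x)$.
- **(c)** $x\le\tau g(\pi(x))$ whenever $\pi(x)\le1-\tau$.
- **(d)** $(x-\tau g(\pi(x)))_+$ is nondecreasing on $\mathbb R_+$.

By (4), we have $x\le\theta g(\pi(x))$ on the first two pieces, and $2x_*\ge\theta$. On the third piece, $x$ is a convex function of $\pi$, while $g$ is concave. This gives (d), and reduces (a) and (b) to the point $x=x_*$. There (a) is an equality. For (b), use
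$$x_*\le9\theta^2/8-\theta+1/2\le\max(\theta,1-2\theta),$$
where the last inequality follows by convexity from the values $\theta=0,1/3,1$.

For (c) on the third piece, write $\pi(x)=t\theta$. Since $1-\tau\le\min(2\theta,2/3)$, we have $1\le t\le2$ and $\pi(x)\le2/3$. Therefore
$$x-\theta g(\pi)=K-2\theta\pi+\tfrac12(1+\theta)\pi^2\le\theta^2\big(\tfrac98-\tfrac53t+\tfrac12t^2\big)\le0.$$

Now define
$$w(x)=\frac1\tau\max\{(x-x_*)_+,\ x-\tau g(\pi(x))\},\qquad B(x)=g(\pi(x))+w(x),$$
$$\bar e(x)=\frac\tau{1+\tau}\big(w(x)+(x-x_*)_+\big).$$
Then $B(x)\ge x/\tau$, and $\bar e$ is nondecreasing by (d).

**Lemma 3.4.** *Let $x_1\ge\dots\ge x_r\ge0$. Put $\nu=(x_1-\sum_{j\ge2}x_j)_+$ and $\kappa=1-\prod_j(1-\pi(x_j))$. Then*
$$\kappa+\frac2\tau\,\bar e(x_1)\le\sum_jB(x_j)+\frac2{\theta^2}\,\nu\kappa.$$

*Proof.* Write $\pi_j=\pi(x_j)$, and first suppose $\nu=0$. If $w(x_1)=0$, the claim follows from Lemma 3.3. So let $w(x_1)>0$.

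We claim that $R:=\sum_{j\ge2}B(x_j)\ge B(x_1)$. By balance, it suffices that $B(x)/x\ge B(x_1)/x_1$ on $(0,x_1]$. This is clear if $B(x_1)=x_1/\tau$. Otherwise $x_1>x_*$ and $2x_*<\tau$. In that case $B(x)/x$ decreases on $[x_*,\infty)$ from the value $1/(2x_*)$, and (a) covers $x\le x_*$.

We have $\kappa\le\pi_1+(1-\pi_1)\sum_{j\ge2}\pi_j$ and $\pi_j\le B(x_j)/(1-\pi_1/2)$. Hence
$$\sum_jB(x_j)-\kappa\ge B(x_1)-\pi_1+\frac{\pi_1R}{2-\pi_1}\ge\frac{2w(x_1)}{2-\pi_1}.$$
If $\pi_1<1$, then $\bar e(x_1)=\tau w(x_1)/(1+\tau)$, and $2-\pi_1\le1+\tau$ by (c). If $\pi_1=1$, use $\bar e\le\tau w$. This settles the case $\nu=0$.

In general, append $N$ entries equal to $\nu/N$ to balance the list, and let $N\to\infty$. Both $\pi(x)$ and $B(x)$ are asymptotic to $x/\theta$ at zero. We obtain the inequality with the error term
$$\int_0^{\nu/\theta}\big(1-(1-\kappa)e^{-t}\big)\,dt.$$
If $\pi_1=1$, the integrand equals $\kappa=1$. Otherwise $\nu\le x_1\le\pi_1\le\kappa$ by (b), and the integrand is at most $\kappa+\nu/\theta\le2\kappa/\theta$. ∎

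We can now prove the theorem. By continuity, assume all $x_i>0$. We may take $S$ to index the $|S|$ largest coordinates. By homogeneity, rescale $x$ so that the numbers $\pi_i=\pi(x_i)$ sum to $s$. Set
$$c_i=(1-\theta)\pi_i+\begin{cases}K-x_i,&i\in S,\\ x_i,&i\notin S,\end{cases}\qquad e_i=\frac\tau{1+\tau}\big(B(x_i)-c_i\big)_+.$$
By (6), $c_i\ge g(\pi_i)-(x_i-x_*)_+$, with equality when $i\in S$ and $x_i\ge x_*$. Consequently $e_i\le\bar e(x_i)$ for all $i$, and $e_i\ge(x_i-x_*)_+$ for $i\in S$.

The vector $e$ has at most $s$ nonzero entries. Indeed, $U=\{i:x_i>x_*\}$ has size at most $s$, and there are two cases.

- If $2x_*\le\tau$, then (a) shows that $e$ vanishes outside $U$.
- If $2x_*>\tau$, then $K>\theta-\varepsilon'$, so $|S|\le s$ by (3). Outside $S\cup U$, fact (b) gives $c_i\ge x_i/\tau$, and hence $e_i=0$. The sets $S$ and $U$ are nested, so $|S\cup U|\le s$.

Let $T$ contain each column $i$ independently with probability $\pi_i$, and put $\kappa_b=\mathbb P(b\in N(T))$. Since $\mathbb E\min(|T|,s)\ge s-\sqrt s$, expansion gives
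$$(1-\varepsilon)d(s-\sqrt s)\le\sum_b\kappa_b\le ds.$$
Sum Lemma 3.4 over the rows. Apply Lemma 2.1 to $e$, and the Cauchy–Schwarz inequality to the error terms. After division by $d$,
$$(1-\varepsilon)\Big(s-\sqrt s+\frac2\tau\sum_ie_i\Big)\le\sum_ic_i+\frac{1+\tau}\tau\sum_ie_i+\frac2{\theta^2}\sqrt{\frac sd}\,\|\nu(x)\|_2.$$
By (3), $\sum c_i\le(1-\varepsilon')s-x(S)+x(S^c)$. Also $1+\tau=2(1-\varepsilon')$. Therefore
$$x(S)+(\varepsilon'-\varepsilon)\Big(s+\sum_ie_i\Big)-\sqrt s\le x(S^c)+\frac2{\theta^2}\sqrt{\frac sd}\,\|\nu(x)\|_2.$$
Finally, $x_*\le1$ gives $x(S)\le\rho s+\sum e_i$. The theorem follows with $s_0=\lceil4/(\varepsilon'-\varepsilon)^2\rceil$ and $c=(\varepsilon'-\varepsilon)/(2+2\rho)$. ∎

### 3.3. Lasso and Dantzig selector cases

Let $1\le k=|S|\le\rho s$. Apply Theorem 3.1 to $|\gamma|$, with $s$ replaced by $\max(s_0,\lceil k/\rho\rceil)$. For new constants $c\in(0,1)$ and $\Delta$, it gives
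$$\|\gamma_S\|_1+c\|\gamma\|_1\le\|\gamma_{S^c}\|_1+\Delta\sqrt k\,\|X\gamma\|_2.$$
This is the universal distortion property used in [1], and the remaining steps are standard. With $\gamma=\hat\beta-\beta^\star$ and $r=\|\beta^\star_{S^c}\|_1$, the triangle inequality yields
$$c\|\gamma\|_1\le\|\hat\beta\|_1-\|\beta^\star\|_1+\Delta\sqrt k\,\|X\gamma\|_2+2r.\tag{8}$$
The columns have unit norm, so $\|X^\top\xi\|_\infty\le\lambda_0:=2\sigma\sqrt{\log p}$ with probability at least $1-1/p$. Work on this event, and take $\lambda=4\lambda_0/c$.

For the lasso, optimality gives $\|X\gamma\|_2^2+\lambda(\|\hat\beta\|_1-\|\beta^\star\|_1)\le2\lambda_0\|\gamma\|_1$. Together with (8), this implies
$$\|X\gamma\|_2^2+c\lambda\|\gamma\|_1\le\Delta^2\lambda^2k+4\lambda r.$$

For the Dantzig selector, $\beta^\star$ is feasible. Hence $\|\hat\beta\|_1\le\|\beta^\star\|_1$ and $\|X\gamma\|_2^2\le2\lambda\|\gamma\|_1$. Then (8) gives $c\|\gamma\|_1\le2\Delta^2\lambda k/c+4r$.

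In both cases (1) follows, which proves Theorem 1.1. ∎

## 4. Sharpness of the conditions

### 4.1. Proof of Theorem 1.2

**The curve.** Write $v=v(u)$ and $P=u+v$. Differentiating $H(u,v)=u^2/2$ gives
$$\frac{dv}{du}=\frac{e^{-v}-1+u}{1-(1-u)e^{-v}},\qquad \theta(u):=\frac{d(u^2/2)}{dP}=\frac{1-(1-u)e^{-v}}{1+e^{-v}}.$$
The first derivative is positive by (5), so $\theta(u)$ increases. Thus $u^2/2$ is a strictly convex function of $P$, and $u^2/(2P)$ increases from $0$ to $1/3$. So (2) has a unique solution.

At $u=3/4$, (5) gives $u^2/(2P)\ge1/4$ and $e^{-v}>2/3$, hence $\theta(u)<1/2$. For $\varepsilon\le1/4$, the solution of (2) therefore satisfies $\varepsilon<\theta(u)<1-2\varepsilon$. For every $\theta$ we have $K(\theta)\ge(\theta-\varepsilon)P$, with equality at $\theta(u)$ by convexity. Hence $\rho(\varepsilon)=1/P$.

Put $q=1/(1+e^{-v})$ and $f(x,y)=(1-q)x^2/2+qH(x,y)$. Along the segment $x+y=P$, the derivative of $f$ in $x$ is $qx(e^{-v}-e^{-y})$. So its maximum there is $f(u,v)=\varepsilon P$.

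The identity $H(x,y)=x(1-e^{-y})+(y-1+e^{-y})$ shows that $f(tx,ty)\le tf(x,y)$ for $0\le t\le1$. Consequently
$$f(x,y)\le\varepsilon(x+y)\qquad(x,y\ge0,\ x+y\le P).\tag{9}$$

**The design.** Choose $\varepsilon_1<\varepsilon$ with $\rho(\varepsilon_1)<\rho$. From now on $P,q,f$ correspond to $\varepsilon_1$. Put $\eta=(\varepsilon-\varepsilon_1)/3$, $\ell=\lceil P/\eta\rceil$ and $k=2\lceil s/(2P)\rceil$.

Take $k$ *large* columns, with $\gamma_i=1$, and $\ell k$ *small* columns, with $\gamma_i=1/\ell$. The rows form $d\ge1/\eta$ independent layers, each a uniformly random partition of the columns of one of two types.

- In $\lfloor qd\rfloor$ layers, each row has one large column with sign $+$ and $\ell$ small columns with sign $-$.
- In the other layers, each row has two columns of the same kind, with opposite signs.

Then $\Phi\gamma=0$. The set $S$ consisting of the large columns and one small column carries more than half of $\|\gamma\|_1$. For large $s$, we have $|S|\le\rho s$.

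**Expansion.** Let $T$ have $xk$ large and $yk$ small columns, with $j=|T|\le s$. The *loss* of a layer is $j$ minus the number of its rows met by $T$.

A row of the first type misses $T$ with probability at most $(1-x)e^{-y}$. So such a layer has expected loss at most $kH(x,y)$. A layer of the second type has expected loss at most $k(x^2+y^2/\ell)/2$. By (9), the expected total loss is at most $(\varepsilon-\eta)dj$.

Reveal the $dj$ positions of the columns of $T$ one at a time. Exchanging two positions changes the loss by at most one. By Azuma's inequality, $T$ fails to expand with probability at most $e^{-\eta^2dj/2}$.

Fix $\delta>0$ with $(2\delta)^{\varepsilon/2}\le1/2$. If $j\le\delta k$, each revealed position lies in a row already met with conditional probability at most $2j/k$. The failure probability is then at most
$$2^{dj}(2j/k)^{\varepsilon dj}\le(2j/k)^{\varepsilon dj/2}.$$
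There are at most $(e(\ell+1)k/j)^j$ sets of size $j$. Use the second bound for $j\le\delta k$ and the first otherwise. For a large constant $d$, the sets of size $j$ contribute at most $4^{-j}$ to a union bound. So some realization is an $(s,\varepsilon)$-expander.

**Failure.** Both estimators have minimal $\ell_1$-norm in their coset of $\ker X$. Take $\beta^\star=t\gamma_S$ and compare $\hat\beta$ with $\hat\beta-t\gamma$. This gives
$$\|\hat\beta-\beta^\star\|_1\ge\tfrac t2\big(\|\gamma_S\|_1-\|\gamma_{S^c}\|_1\big),$$
which is unbounded in $t$. Since $\nu(\gamma)=0$, the example also completes Corollary 1.4. ∎

### 4.2. Expansion constants above one third

Here $\ell_1$-minimization fails unconditionally, even for $0/1$ matrices and sparsity two. Let $d=3m$. Take two columns that share $2m$ rows and have $m$ further rows each, forming sets $R_1$ and $R_2$. Add two families $L_1,L_2$ of $2m$ columns. Every column of $L_i$ meets all of $R_i$, and each pair in $L_1\times L_2$ has a row of its own.

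Then $|N(T)|\ge(2m-s)|T|$ for $|T|\le s$, so the expansion constant tends to $1/3$ as $m\to\infty$. Give the first two columns the values $1,-1$, and the two families the values $-1/(2m),1/(2m)$. This kernel vector has half its mass on two coordinates.

Heavy rows are essential. Suppose that each row has at most $r$ entries, $\nu(x)=0$ and $|S|\le s$. Lemma 2.1 gives $x(N(N(S)))\ge2(1-\varepsilon)x(S)$. By iteration, any $\varepsilon<1/2$ allows exact recovery at sparsity $s(dr)^{-t}$ once $(2-2\varepsilon)^t>2$.

## 5. Construction of hard design matrices using polynomial codes

We prove Theorem 1.3. The columns will be local views of an encoded satisfying assignment. Two thirds of the edges of a column test its consistency with other views. The remaining third carries the observation, which can be written down without knowing the assignment.

The encoding is in the spirit of the vector-valued proof systems of [8] and the tensor tests of [9]. Lemma 5.1 uses the transitivity argument of Raz and Safra [10]. The additional task here is to make every small set of columns expand. Hardness of sparse regression for ill-conditioned designs and sparse outputs appears in [11].

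### 5.1. Encoding a formula

The hypothesis states that, for some $c_0>0$, no randomized algorithm decides 3-SAT on $M$ variables in time $O(2^{c_0M})$. We use two results.

- If 3-SAT with at most one solution is decidable in randomized time $O(2^{\delta M})$ for every $\delta>0$, the hypothesis fails [12].
- For every $\delta>0$, a 3-CNF formula is equivalent to a disjunction of at most $2^{\delta M}$ such formulas, on the same variables and with $O_\delta(M)$ clauses each. These can be listed in time $2^{\delta M}\mathrm{poly}(M)$ [13].

So fix $C_0$ and $\delta>0$. It suffices to solve uniquely satisfiable formulas with at most $C_0M$ clauses in time $O(2^{\delta M})$.

Let $t$ be a large constant, and set
$$J=2t^3,\qquad D=4J,\qquad Q=D^{24},\qquad s=Q^{4/3}.$$
Let $\mathbb F$ be a prime field with $Q^{10}\le|\mathbb F|\le2Q^{10}$. Let $h$ be the least multiple of $(t+3J)^2$ that is at least $M/t$.

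After adding variables constrained to be zero, split the variables into $t$ groups $w_1,\dots,w_t\in\mathbb F^h$. The clauses and the constraints on individual variables give at most $(C_0+1)th$ equations. Each has degree at most three and involves at most three variables.

Sort the equations by the groups they involve, and cut them into batches of at most $h$. There are at most $t^3+(C_0+1)t\le J$ batches. After padding with trivial equations, the system reads
$$P_j(w_{i_1(j)},w_{i_2(j)},w_{i_3(j)})=0\in\mathbb F^h,\qquad j=1,\dots,J.$$
Interpolate to get $P(X;\cdot)$, of degree less than $J$ in the indeterminate $X$, with $P(j;\cdot)=P_j$.

Let $V\subset\mathbb F[X]^4$ be the space of all $(W_1,\dots,W_4)$ satisfying two conditions:

- For some $w\in\mathbb F^t$ and each $l\le3$, we have $\deg W_l<J$ and $W_l(j)=w_{i_l(j)}$ for all $j\le J$.
- $\deg W_4<D$, and $W_4$ vanishes on $1,\dots,J$.

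Every group occurs in some batch, so $\dim V=t+3J$. An element of $V^h$ is a quadruple of $\mathbb F^h$-valued polynomials. It *passes at* $a\in\mathbb F$ if
$$W_4(a)=P(a;W_1(a),W_2(a),W_3(a)).$$
Passing at more than $D$ points makes this a polynomial identity. Evaluating the identity at $1,\dots,J$ shows that the underlying $w$ solves the system. Hence exactly one element passes at more than $D$ points, and it passes everywhere.

Using a basis of $V$, identify $V^h$ with $\mathcal G=(V\otimes V\otimes V)^{h'}$, where $h'=h/(\dim V)^2$. Its elements are vector-valued polynomials $G(X,Y,Z)$ of degree at most $D$ in each variable. Passing at $a$ depends only on $G(a,Y,Z)$. Let $G^\star$ be the element that passes everywhere.

### 5.2. Local views

Write $G|_a=(G(a,Y,Z),G(X,a,Z),G(X,Y,a))$. For $a\ne b$, let $G|_{a,b}$ list the six ways of substituting $a$ and $b$ for two of the variables. It is determined by $G|_a$.

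A *label at $a$* is a pair $(a,G|_a)$ with $G\in\mathcal G$ passing at $a$. It is *true* if $G|_a=G^\star|_a$, and *false* otherwise. Labels $(a,G|_a)$ and $(b,G'|_b)$ are *consistent* if $a\ne b$ and $G|_{a,b}=G'|_{a,b}$.

**Lemma 5.1.**

1. *If two distinct labels are not consistent, then the labels consistent with both lie at no more than $D$ points.*
2. *Any $2(D+1)$ pairwise consistent labels are true.*

*Proof.* (1) Let the labels be $(a,G|_a)$ and $(b,G'|_b)$, and suppose a label at $c$ is consistent with both. If $a\ne b$, then $G-G'$ vanishes at all orderings of $(a,b,c)$. If $a=b$, then $(G-G')|_{a,c}=0$. Should this hold for $D+1$ values of $c$, the degree bound would make the two labels consistent or equal, respectively.

(2) Write the labels as $(a,G^a|_a)$, and split their points into sets $A_1,A_2$ of size $D+1$. Interpolate in $X$ to get $\hat G\in(\mathbb F[X]^4\otimes V\otimes V)^{h'}$, of degree at most $D$ in $X$, with $\hat G(a,Y,Z)=G^a(a,Y,Z)$ for $a\in A_1$. Consistency and the degree bound give, for $b\in A_2$,
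$$\hat G(X,b,Z)=G^b(X,b,Z),\qquad\hat G(X,Y,b)=G^b(X,Y,b).$$
So the image of $\hat G$ in $((\mathbb F[X]^4/V)\otimes V\otimes V)^{h'}$ vanishes at $D+1$ values of $Y$. Thus $\hat G\in\mathcal G$. It passes on $A_1$, so $\hat G=G^\star$.

The first components of the labels on $A_1$, and the last two components of those on $A_2$, are therefore true. Exchanging $A_1$ and $A_2$ finishes the proof. ∎

We also need different labels at one point to give mostly different restrictions. Random evaluation points achieve this, as in work on list recovery of Reed–Solomon codes [14].

**Lemma 5.2.** *There is $A\subset\mathbb F$ of size $2Q$ such that every finite set $\mathcal T$ of vector-valued univariate polynomials of degree at most $D$ satisfies*
$$\sum_{b\in A}\big(|\mathcal T|-|\{f(b):f\in\mathcal T\}|\big)\le8(D+1)|\mathcal T|^{3/2}.$$

*Proof.* We first arrange that any $j$ distinct polynomials have a collision at no more than $m_j=2(D+1)j$ points of $A$. Only $j<Q$ matters. Since $|\mathbb F|>j^2$, some linear functional on the values keeps the polynomials distinct, so it suffices to treat scalar polynomials.

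There are at most $|\mathbb F|^{m_j/2}$ such families. Each has at most $j^2D\le Q^3$ collision points in $\mathbb F$. A uniformly random $A$ thus fails with probability at most $\sum_{j\ge1}(2Q^4|\mathbb F|^{-1/2})^{m_j}<1$.

Now let $N=|\mathcal T|$, and let $l_b$ be the summand at $b$. There are at least $l_b/2$ disjoint colliding pairs at $b$. Keep each polynomial independently with probability $N^{-1/2}$. A collision at $b$ survives with probability at least $1-e^{-l_b/(2N)}\ge l_b/(4N)$. The expected number of polynomials kept is $\sqrt N$, so $\sum_bl_b/(4N)\le2(D+1)\sqrt N$. ∎

### 5.3. Proof of Theorem 1.3

The set $A$ depends only on the constant $t$. Split it into halves $A_+$ and $A_-$. The columns of $\Phi$ are the labels at points of $A$. There are two kinds of rows.

- For each $a\in A$, there are $Q/2$ identical rows containing all labels at $a$.
- For each $(a,b)\in A_+\times A_-$ and each value of $G|_{a,b}$, one row contains the labels at $a$ or $b$ with that value.

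The left degree is $d=3Q/2$. Let $\beta^\star$ equal $\pm1$ on the true labels at $A_\pm$, and zero elsewhere. It has $2Q\le s^{4/5}$ nonzero entries. The vector $\Phi\beta^\star$ equals $\pm1$ on the rows of the first kind attached to $A_\pm$, and zero on all other rows. So it is known in advance.

We check expansion. Let $|T|\le s$. Starting from $Q|T|$ edges into rows of the second kind, we count the losses due to collisions.

*Labels at the same point.* A label at $a$ determines the polynomial
$$U\mapsto\big(G(a,U,Z),\,G(U,a,Z),\,G(U,Y,a)\big).$$
Distinct labels give distinct polynomials, and $G|_{a,b}$ determines the value at $U=b$. By Lemma 5.2, these collisions lose at most $8(D+1)\sqrt s\,|T|$ in total. It remains to subtract the number of rows met from both $A_+$ and $A_-$.

*Heavy points.* Call a point heavy if it carries more than $L=Q^{1/2}$ labels of $T$. There are at most $s/L$ heavy points. They are involved in at most $(s/L)|T|$ doubly met rows.

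*A true and a false label.* Apply Lemma 5.1(1) to a false label and the true label at the same point. The false label is consistent with at most $D$ true labels. Such pairs give at most $D|T|$ rows.

*Two false labels.* Consider the consistency graph on the $N$ false labels of $T$ at points that are not heavy. Let $d_i$ be the degree of vertex $i$. Let $m_i$ count the ordered pairs of its distinct nonadjacent neighbours.

By Turán's theorem, a nonempty neighbourhood contains a clique of size at least $d_i^2/(d_i+m_i)$. Lemma 5.1(2) therefore gives $d_i^2\le2(D+1)(d_i+m_i)$. Lemma 5.1(1) gives $\sum_im_i\le N^2DL$. Hence $\sum_id_i^2\le2(D+1)^2LN^2$, and
$$\sum_id_i\le(D+1)\sqrt{2sL}\,|T|.$$

*Two true labels.* If $T$ has $n_\pm$ true labels at $A_\pm$, these give $n_+n_-\le Q(n_++n_-)/2$ rows. The same labels meet $Q(n_++n_-)/2$ rows of the first kind, which makes up for this loss.

Since $\sqrt s$, $s/L$ and $\sqrt{sL}$ are all at most $Q^{11/12}=Q/D^2$, we conclude that
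$$|N(T)|\ge\big(1-O(1/D)\big)Q|T|=\big(\tfrac23-O(1/D)\big)d|T|.$$
For large $t$, the graph is an $(s,\varepsilon)$-expander.

The views $G|_a$ form a vector space of dimension at most $12h$. So $\Phi$ can be constructed in time $|\mathbb F|^{O(h)}=O_t(2^{CM(\log t)/t})$, with $C$ absolute. A polynomial time recovery algorithm would return the true labels, and interpolation would give the satisfying assignment. For $t$ large enough, the total time is $O(2^{\delta M})$. On unsatisfiable formulas we stop at the same time bound, and any output fails verification. This contradicts the hypothesis. ∎

Reducing modulo two gives the same hardness for decoding expander codes.

## 6. Conclusions

Below $\varepsilon=1/3$, the lasso and the Dantzig selector succeed on all expander designs at sparsity proportional to $s$. Between $1/3$ and $1/2$, estimation remains possible but is intractable under the Exponential Time Hypothesis.

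We have proved that $\rho(\varepsilon)$ is exact only for $\varepsilon\le1/4$, and the matching designs use signs. For $0/1$ designs, the exact sparsity constant could lie anywhere between $\rho(\varepsilon)$ and $1/(4\varepsilon)$. We also leave open the endpoint $\varepsilon=1/3$, and whether another efficient method can exceed $\rho(\varepsilon)$ below it.
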